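\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{question}{Open Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\Sto}{\mathrm{Sto}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\type}{\mathrm{type}}
\newcommand{\mtype}{\mathrm{mtype}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tr}{^{\mathsf T}}

\title{The Gap between Adversarial and Stochastic Experts of Rank $d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
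We determine how much harder adversarial losses can be than i.i.d.\ losses when they come from a known symmetric set of rank $d$. If the stochastic regret is at most $\tau\sqrt T$, then the adversarial regret is $O(d^{1/4}\sqrt{\tau T})$, which is the geometric mean of $\tau\sqrt T$ and the rank bound $\sqrt{dT}$. This is tight up to a universal constant for every $1\le\tau\le\sqrt d$. When the losses fill the unit ball of a norm and the experts fill the dual ball, the answer is $d^{1/4-\Theta(1/\tau^2)}\sqrt{\tau T}$. Equivalently, we find the largest martingale type 2 constant of a $d$-dimensional normed space with a given type 2 constant. This is a sharp finite-dimensional form of James's theorem that type 2 does not imply reflexivity.
\end{abstract}

\section{Introduction}

A learner who follows the advice of $N$ experts has minimax regret of order $\sqrt{T\log N}$, whether the losses are sampled independently or chosen by an adversary. The same coincidence holds for linear prediction in Euclidean space and for many other standard problems. It is a useful one, since the stochastic rate is an ordinary Rademacher average and is attained by empirical risk minimization (ERM). The adversarial rate is a supremum over martingales, and attaining it usually calls for a regularizer designed for the problem.

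\citet{hazan2016} introduced low rank experts to study this relation. They start from the working premise that the stochastic case is usually the hardest one, and ask whether an online learner can profit from geometry in the way ERM does. For losses in a known $d$-dimensional subspace they obtain regret $O(\sqrt{dT})$ from John's theorem. For the worst subspace this matches the stochastic rate. Other subspaces have stochastic regret as small as $\sqrt T$, and for these the bound leaves a factor of $\sqrt d$ unexplained. Does a small stochastic regret imply a small adversarial regret?

In infinite dimension it does not. The two rates are governed by Rademacher type and by martingale type \citep{srebro2011,sridharan2012}, and \citet{james1978} separated these notions. However, the usual way of extracting a $d$-dimensional example from such a space gives a gap of only $\sqrt{\log d}$, as does the class of thresholds on $d$ points. One could therefore hope that in finite dimension the premise is always true up to logarithmic factors.

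We show that it fails by a polynomial factor, and we find the exact law that replaces it: \emph{the adversarial regret can be as large as the geometric mean of the stochastic regret and $\sqrt{dT}$, and no larger.} The worst gap is thus $d^{1/4}$. The upper bound is attained by ERM on perturbed data.

The separation persists when the adversary may use every bounded vector in the subspace, as in the model of \citet{hazan2016}. For every $\delta>0$ we construct $d$-dimensional subspaces in which Follow the Leader has regret $O(\sqrt{T/\delta})$ on every distribution, while every algorithm has adversarial regret $\Omega(d^{1/4-\delta}\sqrt T)$ for $T\ge d$. We also show that some loss in the exponent is necessary here, and determine its order.

\subsection{Related Work}

\paragraph{Low rank experts.}
When the subspace is hidden from the learner, \citet{hazan2016} proved a bound of $O(d\sqrt T)$, which \citet{koren2017} improved to $\sqrt{dT}$ up to logarithmic factors. The branching experts of \citet{gofer2013} show that hidden structure can make the adversarial problem much harder than the stochastic one. That gap disappears once the structure is revealed. Our lower bounds hold against learners that know the entire geometry.

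\paragraph{Sequential and classical complexities.}
Adversarial regret is characterized by sequential Rademacher complexity \citep{abernethy2009,rakhlin2010}, and is nearly attained by mirror descent \citep{srebro2011}. \citet[Chapter 8]{sridharan2012} gives structural conditions under which it nearly matches the stochastic rate. \citet{foster2017} compare the two through the UMD constant. Our comparison uses only the dimension.

\paragraph{Geometry of Banach spaces.}
By \citet{pisier1975}, martingale type 2 is equivalent to the existence of a 2-uniformly smooth renorming. Spaces of type 2 that have no uniformly smooth renorming were built by \citet{james1978} and by \citet{pisierxu1987}, and these are the closest earlier works. Our norm is modeled on that of Pisier and Xu, and Lemma~\ref{lem:chain} is a truncated form of their theorem. What is new is that a tree of depth $h$ can be placed in such a space using about $h^2$ dimensions, rather than $2^h$, and that this is optimal. We know of no earlier polynomial gap between the two type constants.

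\paragraph{Techniques.}
Our algorithm is Follow the Perturbed Leader \citep{kalai2005}, and its short analysis is the Gaussian smoothing argument of \citet{abernethy2014} in John's position. Random projection of a factorization is a standard way to bound approximate rank \citep{alon2013}. It controls the entrywise error, which by itself could cost regret linear in $T$, so we need finer estimates. The coupling in Lemma~\ref{lem:rot} runs, backward in time, a Gaussian-preserving walk of the kind used for vector balancing by \citet{liu2022} and \citet{chewi2022}.

\section{Problem Setup and Main Results}

A \emph{geometry of rank $d$} is a pair of nonempty compact sets $U,V\subseteq\R^d$ with $V=-V$ and $|u\cdot v|\le1$ for all $u\in U$, $v\in V$. The points of $U$ are the experts. The learner knows $U$, $V$ and the horizon $T$. In round $t$ she picks a distribution over the experts, which we identify with its mean $x_t\in\conv U$. A vector $v_t\in V$ is then revealed, and expert $u$ loses $u\cdot v_t$. The minimax regrets in the adversarial and stochastic models are
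\begin{align*}
\Adv_T&=\inf_{\text{learner}}\ \sup_{v_1,\dots,v_T\in V}\Big[\sum_{t=1}^T x_t\cdot v_t-\min_{u\in U}\sum_{t=1}^T u\cdot v_t\Big],\\
\Sto_T&=\inf_{\text{learner}}\ \sup_{\mathcal D}\Big[\E\sum_{t=1}^T x_t\cdot v_t-\min_{u\in U}\E\sum_{t=1}^T u\cdot v_t\Big],
\end{align*}
where in the second line the $v_t$ are i.i.d.\ from a distribution $\mathcal D$ on $V$.

A normed space $X=(\R^d,\|\cdot\|)$ defines the geometry in which $V$ is its unit ball and $U$ is the unit ball of the dual norm $\|\cdot\|_*$. For instance, if the losses of $N$ experts may be any vector of $[-1,1]^N$ in the column span of a full rank matrix $W\in\R^{N\times d}$, then the relevant norm is $\|Wv\|_\infty$. Every norm is within a factor of 2 of one of this form.

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. A sequence $v_1,\dots,v_T$ is \emph{predictable} if $v_t$ is a function of $\sigma_1,\dots,\sigma_{t-1}$. We write $\mtype(X)$ for the least $A$ such that
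\[
\E\Big\|\sum_t\sigma_tv_t\Big\|\le A\Big(\E\sum_t\|v_t\|^2\Big)^{1/2}
\]
for all finite predictable sequences, and $\type(X)$ for the least $A$ that works for deterministic sequences.\footnote{Up to universal factors, these are the usual martingale type 2 and Rademacher type 2 constants; see \citet{pisier1975,pisier2016}. Our proofs do not use this equivalence.}

\subsection{Main Results}

Throughout, $c$ and $C$ denote positive universal constants whose values may change between occurrences.

\begin{theorem}\label{thm:upper}
If a geometry of rank $d$ satisfies $\Sto_T\le\tau\sqrt T$ for all $T$, then Algorithm~\ref{alg} has regret at most $4d^{1/4}\sqrt{\tau T}$ on every sequence of $T$ losses.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $d$ and $1\le\tau\le\sqrt d$ there is a geometry of rank $d$, with finitely many experts, such that for all $T$,
\[
\Sto_T\le\tau\sqrt T\qquad\text{and}\qquad \Adv_T\ge c\min\big\{T,\ d^{1/4}\sqrt{\tau T}\big\}.
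\]
\end{theorem}

For norms the exponent depends on $\tau$.

\begin{theorem}\label{thm:norm}
For every $d$ and $1\le\tau\le\sqrt d$,
\[
c\sqrt\tau\,d^{\frac14-\frac{C}{\tau^2}}\ \le\ \sup\big\{\mtype(X):\ \dim X=d,\ \type(X)\le\tau\big\}\ \le\ C\sqrt\tau\,d^{\frac14-\frac{c}{\tau^2}}.
\]
The space that gives the lower bound has $\Sto_T\le8\tau\sqrt T$ and $\Adv_T\ge c\min\{T,\,d^{1/4-C/\tau^2}\sqrt{\tau T}\}$ for all $T$.
\end{theorem}

The two sides agree up to a constant factor once $\tau\ge\sqrt{\log d}$. Finally, at the price of a logarithm, the upper bound needs the stochastic regret at only one horizon.

\begin{corollary}\label{cor:horizon}
For every geometry of rank $d$ and every $T$,
\[
\Adv_T\le C\sqrt{\Sto_T\cdot\sqrt{dT}}\ \log^{3/4}(2d).
\]
\end{corollary}

\section{Preliminaries}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\gamma_1,\gamma_2,\dots$ for independent standard Gaussians. Given a geometry, we let $F(\theta)=\max_{u\in U}u\cdot\theta$.

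\subsection{Rademacher Complexity}

Let $\Rad_T=\max_{v_1,\dots,v_T\in V}\E F(\sum_t\sigma_tv_t)$. The next two lemmas are standard, and we prove them in Appendix~\ref{ap:standard}.

\begin{lemma}\label{lem:rad}
For $t\le T$ we have $\Rad_t\le2\sqrt{t/T}\,\Rad_T$. Moreover $\frac18\Rad_T\le\Sto_T\le8\,\Rad_T$, and Follow the Leader attains the upper bound.
\end{lemma}

A \emph{tree of depth $k$ and margin $\alpha$} is a predictable sequence $v_1,\dots,v_k\in V$ such that, for each choice of signs, some $u\in U$ has $\sigma_t\,u\cdot v_t\ge\alpha$ for all $t$. In a normed space such a tree gives $\mtype(X)\ge\alpha\sqrt k$.

\begin{lemma}[cf.\ \citealp{bendavid2009}]\label{lem:tree}
If $0\in V$ and there is a tree of depth $k$ and margin $\alpha$, then $\Adv_T\ge\frac\alpha2\min\{T,\sqrt{kT}\}$.
\end{lemma}

Suppose that $\Rad_T\le\tau\sqrt T$ for all $T$, and let $\Sigma=\E vv\tr$ for some distribution on $V$. Applying the central limit theorem to $T^{-1/2}\sum_t\sigma_tv_t$, with $v_t$ i.i.d., we get
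\begin{equation}\label{eq:clt}
\E F(Z)\le\tau\qquad\text{for } Z\sim\mathcal N(0,\Sigma).
\end{equation}

\subsection{John's Position}\label{sec:john}

In the upper bounds we may assume that $V$ spans $\R^d$, by projecting the experts onto its span. By John's theorem, in the form of \citet{kiefer1960}, there is then a distribution on $V$ whose second moment matrix satisfies $v\tr\Sigma^{-1}v\le d$ for all $v\in V$. We change coordinates so that $d\Sigma=I$, and transform $U$ dually. We call this \emph{John's position}. Together with \eqref{eq:clt} it gives
\begin{equation}\label{eq:john}
|v|\le1\ \text{ for all } v\in V,\qquad \E F(Z)\le\tau\sqrt d\ \text{ for } Z\sim\mathcal N(0,I).
\end{equation}

\subsection{Gaussian Estimates}\label{sec:gauss}

We use the following facts; see \citet{ledoux1991}. If $\phi_1,\dots,\phi_M\ge0$ are $b$-Lipschitz functions of a standard Gaussian vector, then by concentration
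\begin{equation}\label{eq:max}
\big(\E\max_j\phi_j^2\big)^{1/2}\le\max_j\E\phi_j+Cb\sqrt{\log(2M)}.
\end{equation}
A seminorm $\phi$ is $C\,\E\phi$-Lipschitz, so $\E\phi^2\le C(\E\phi)^2$. By Jensen's inequality, $\E F(\sum\sigma_tv_t)\le\sqrt{\pi/2}\,\E F(\sum\gamma_tv_t)$. Sudakov's inequality states that if $\E F(Z)\le\tau$ for $Z\sim\mathcal N(0,\Sigma)$, then $U$ contains a $\delta$-net for the seminorm $(x\tr\Sigma x)^{1/2}$ of size at most $\exp(C\tau^2/\delta^2)$.

Lastly, let $y_1,\dots,y_M$ be centered Gaussians of variance at most $\alpha^2$, not necessarily independent. For $n\le M$,
\begin{equation}\label{eq:top}
\E\max_{|S|=n}\frac1n\sum_{j\in S}y_j^2\le4\alpha^2\log(2M/n).
\end{equation}
Indeed, $\exp(\frac1n\sum_{j\in S}y_j^2/4\alpha^2)\le\frac1n\sum_{j\le M}\exp(y_j^2/4\alpha^2)$, and the right side has mean at most $2M/n$.

\section{Upper Bound}

The algorithm follows the leader after one Gaussian perturbation. John's position serves two purposes. The perturbation is wide enough to hide any single loss vector. It is also a limit of sums of i.i.d.\ losses, so its cost is controlled by the stochastic regret.

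\begin{algorithm}[h]
\caption{Perturbed Leader in John's Position}\label{alg}
\begin{algorithmic}[1]
\STATE Put $(U,V)$ in John's position. Let $Z\sim\mathcal N(0,I)$, $w=\E F(Z)$ and $\eta=\sqrt{T/(2w)}$.
\FOR{$t=1$ to $T$}
\STATE Play the distribution of $\arg\min_{u\in U}\ u\cdot\big(\sum_{s<t}v_s-\eta Z\big)$, and observe $v_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $w=0$ there is only one expert, so assume $w>0$. Let $\Phi(\theta)=\E F(\theta+\eta Z)$, and let $u(\theta)$ be a maximizer in $F(\theta)$, which is unique almost everywhere. Then $\nabla\Phi(\theta)=\E u(\theta+\eta Z)$, so $x_t=\nabla\Phi(\theta_{t-1})$ with $\theta_t=-\sum_{s\le t}v_s$. Differentiating the Gaussian density gives, for $v\in V$,
\[
v\tr\nabla^2\Phi(\theta)\,v=\frac1\eta\E\big[(u(\theta+\eta Z)\cdot v)(Z\cdot v)\big]\le\frac1\eta.
\]
Hence $\Phi(\theta_t)\le\Phi(\theta_{t-1})-x_t\cdot v_t+1/(2\eta)$. Since $F\le\Phi$ and $\Phi(0)=\eta w$, the regret is
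\[
\sum_tx_t\cdot v_t+F(\theta_T)\le\eta w+\frac T{2\eta}=\sqrt{2wT}.
\]
Lemma~\ref{lem:rad} and \eqref{eq:john} give $w\le8\tau\sqrt d$.
\end{proof}

Corollary~\ref{cor:horizon} is derived in Appendix~\ref{ap:horizon}.

\subsection{Normed Spaces}

We now prove the upper bound in Theorem~\ref{thm:norm}. Fix $X$ with $\type(X)\le\tau$, in John's position. Thus $|v|\le\|v\|$ for all $v$, and $\E\|Z\|^2\le C\tau^2d$. We first prove a martingale version of Theorem~\ref{thm:upper} that is sensitive to the size of the comparator's losses.

\begin{lemma}\label{lem:rot}
Let $v_1,\dots,v_T$ be predictable, let $S=\sum_t\sigma_tv_t$, and let $y\in\R^d$ be any function of the signs. Then
\[
(\E\,y\cdot S)^2\le C\tau\sqrt d\ \big(\E\|y\|_*^2\big)^{1/2}\Big(\E\sum_t\|v_t\|^2\Big)^{1/2}\Big(\E\sum_t(y\cdot v_t)^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Realize $\sigma_t$ as the sign of $\gamma_t$, and let $Z_T\sim\mathcal N(0,I)$ be independent of all the $\gamma_t$. Fix $\lambda>0$ and put $s_t=\lambda|v_t|$. We define $Z_{T-1},\dots,Z_0$ in this order. If $0<s_t\le1$, let $\hat v_t=v_t/|v_t|$, $\zeta_t=Z_t\cdot\hat v_t$ and
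\[
Z_{t-1}=Z_t-\zeta_t\hat v_t+\Big(\sqrt{1-s_t^2}\,\zeta_t+s_t\gamma_t\Big)\hat v_t.
\]
Otherwise let $Z_{t-1}=Z_t$ and $\zeta_t=\gamma_t$.

By backward induction, $Z_t$ is a standard Gaussian independent of $\gamma_1,\dots,\gamma_t$. Indeed, given $\gamma_1,\dots,\gamma_{t-1}$, the vector $v_t$ is fixed and $(Z_t,\gamma_t)$ is standard Gaussian in $\R^{d+1}$. So $Z_{t-1}$ is conditionally standard Gaussian, and so is $\zeta_t$. In particular $\E|v_t|^2\zeta_t^2=\E|v_t|^2$.

In all cases,
\[
\lambda\gamma_tv_t=Z_{t-1}-Z_t+\kappa_t\zeta_tv_t\qquad\text{with }0\le\kappa_t\le\lambda^2|v_t|.
\]
For $s_t\le1$ this uses $1-\sqrt{1-s_t^2}\le s_t^2$, and for $s_t>1$ we take $\kappa_t=\lambda$. We sum over $t$, take the inner product with $y$, and take expectations. The $|\gamma_t|$ are independent of the signs, and $\E\,y\cdot Z_T=0$. By Cauchy--Schwarz,
\[
\sqrt{\tfrac2\pi}\,|\E\,y\cdot S|\le\frac1\lambda\big(\E\|y\|_*^2\,\E\|Z_0\|^2\big)^{1/2}+\lambda\Big(\E\sum_t|v_t|^2\Big)^{1/2}\Big(\E\sum_t(y\cdot v_t)^2\Big)^{1/2}.
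\]
Optimizing over $\lambda$ finishes the proof.
\end{proof}

To improve the exponent we apply this lemma to many independent copies of the martingale, and use cancellation among their comparators. Let $b_m$ be the least number such that $\E\|\sum_{j\le m}\sigma_jy_j\|_*^2\le b_m^2\,m\sum_{j\le m}\|y_j\|_*^2$ for all $y_1,\dots,y_m$. The following consequence of Elton's theorem is proved in Appendix~\ref{ap:elton}.

\begin{lemma}\label{lem:elton}
There is an integer $2\le n\le e^{C\tau^2}$ such that $b_{n^j}\le2^{-j}$ for all $j\ge0$.
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:norm}]
Let $S=\sum_t\sigma_tv_t$, normalized so that $\E\sum_t\|v_t\|^2=1$. Choose $x$, a function of the signs, with $\|x\|_*\le1$ and $x\cdot S=\|S\|$. Lemma~\ref{lem:rot} with $y=x$ gives $\E\|S\|\le C\sqrt\tau\,d^{1/4}$. This suffices if $\tau^2\ge\log d$, so assume $\tau^2<\log d$.

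Fix $m\ge1$. The matrix $\Sigma=\E\sum_tv_tv_t\tr$ is the second moment of a distribution on the unit sphere of $X$. By \eqref{eq:clt} and Sudakov's inequality, there is a subset $Q$ of the dual ball with $\log|Q|\le C\tau^2m$ such that we can always write
\[
x=q+y,\qquad q\in Q,\qquad\|y\|_*\le2,\qquad y\tr\Sigma y\le1/m.
\]
For each fixed $q\in Q$ and $\lambda>0$ we have $\E\exp(\lambda\,q\cdot S-\frac{\lambda^2}2\sum_t\|v_t\|^2)\le1$. Therefore
\[
\E\max_{q\in Q}q\cdot S\le\inf_{\lambda>0}\Big(\frac{\log|Q|}\lambda+\frac\lambda2\Big)\le C\tau\sqrt m.
\]

To bound $\E\,y\cdot S$, take $m$ independent copies $(y_j,S_j,(v_{j,t})_t)$ and further independent signs $\xi_1,\dots,\xi_m$. Set $\bar y=\sum_j\xi_jy_j$ and $\bar S=\sum_j\xi_jS_j$. If we reveal $\xi$ first and then the copies one after another, the vectors $\xi_jv_{j,t}$ form a predictable sequence. Averaging over $\xi$ gives $\E\,\bar y\cdot\bar S=m\,\E\,y\cdot S$ and $\E\|\bar y\|_*^2\le4b_m^2m^2$. It also gives
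\[
\E\sum_{j,t}(\bar y\cdot v_{j,t})^2=\sum_{i,j}\E\sum_t(y_i\cdot v_{j,t})^2\le5m,
\]
because a term with $i=j$ is at most $4$, and a term with $i\ne j$ equals $\E\,y\tr\Sigma y\le1/m$. Since $\E\sum_{j,t}\|v_{j,t}\|^2=m$, Lemma~\ref{lem:rot} yields $(\E\,y\cdot S)^2\le Cb_m\tau\sqrt d$. Altogether,
\[
\E\|S\|\le C\tau\sqrt m+C\sqrt{b_m\tau}\,d^{1/4}.
\]
Let $m$ be the largest power of the integer $n$ in Lemma~\ref{lem:elton} that is at most $d^{1/8}$. Then $b_m\le2d^{-c/\tau^2}$. Since $1\le\tau^2<\log d$, the first term is at most $C\sqrt\tau\,d^{1/8}\le C\sqrt\tau\,d^{1/4-c/\tau^2}$.
\end{proof}

\section{Lower Bound}

Consider the complete binary tree of depth $h\ge1$, with edge set $E$ and with leaves $1,\dots,N=2^h$ ordered from left to right. Let $H\in\{0,1\}^{N\times E}$ have $H_{ie}=1$ when leaf $i$ lies below edge $e$. Think of leaves as experts and of edges as losses. An adversary can force a binary search of length $h$. Yet each column $H_e$ is the indicator of an interval, so i.i.d.\ losses are easy. The rank of $H$ is $2^h$. We will reduce it to about $h^2$ while keeping both properties.

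\subsection{Variation Norms}

Call a list of pairs, or the corresponding intervals, \emph{non-overlapping} if $a_1\le b_1\le a_2\le b_2\le\cdots$. For $f\in\R^N$ define the seminorm
\[
K_n(f)=\max\Big(\frac1n\sum_{j=1}^n\big(f(b_j)-f(a_j)\big)^2\Big)^{1/2},
\]
where the maximum is over lists of $n$ non-overlapping pairs in $[N]$. It is nonincreasing in $n$ and at most $2\|f\|_\infty$. Also $K_n(H_e)^2\le2/n$. For integers $L\ge16$ and $r\ge1$, let
\[
\|f\|_{L,r}^2=f(1)^2+\sum_{k=0}^{r-1}4^kK_{L^k}(f)^2.
\]
Then
\begin{equation}\label{eq:compare}
\tfrac1{\sqrt2}\|f\|_\infty\le\|f\|_{L,r}\le2^{r+1}\|f\|_\infty.
\end{equation}
This norm satisfies a type 2 inequality, up to an error term at the first omitted scale.

\begin{lemma}\label{lem:chain}
Let $f=\sum_i\gamma_if_i$ be a finite sum with $f_i\in\R^N$. Then
\[
\E\|f\|_{L,r}^2\le C\log L\,\Big(\sum_i\|f_i\|_{L,r}^2+r4^r\,\E K_{L^r}(f)^2\Big).
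\]
\end{lemma}

\begin{proof}
We begin with a greedy partition. Let $\psi$ be a function on intervals that is monotone under inclusion and vanishes on singletons. Suppose its average over any $n$ non-overlapping intervals is at most $\alpha^2$. Then $[N]$ can be split into at most $n$ intervals with $\psi\le\alpha^2$. To see this, take maximal such intervals from left to right. Each one except the last has $\psi>\alpha^2$ when extended by one point. The extended intervals are non-overlapping, so there are fewer than $n$ of them.

We apply this at levels $l=0,\dots,r$, with $n=L^l$. Write $\osc_If=\max_{a,b\in I}|f(b)-f(a)|$. We take
\begin{align*}
\psi(I)&=\max_{a,b\in I}\E\big(f(b)-f(a)\big)^2, & \alpha_l^2&=\sum_iK_{L^l}(f_i)^2 &&\text{for } l<r,\\
\psi(I)&=\E(\osc_If)^2, & \alpha_r^2&=\E K_{L^r}(f)^2 &&\text{for } l=r.
\end{align*}
Let $\mathcal P_l$ be the common refinement of the partitions at levels $0,\dots,l$. It is deterministic and has at most $2L^l$ cells. Let $f^{(l)}$ be the step function that agrees with $f$ at the left endpoint of each cell of $\mathcal P_l$. Then $f^{(0)}$ is constant. The difference $\Delta_l=f^{(l+1)}-f^{(l)}$ is constant on the cells of $\mathcal P_{l+1}$, and its values are centered Gaussians of variance at most $\alpha_l^2$.

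A pair contributes to $K_n(\Delta_l)$ only if its endpoints lie in different cells. Each cell contains at most one left endpoint and one right endpoint of such pairs. Hence $nK_n(\Delta_l)^2$ is at most four times the sum of the $n$ largest squared cell values. For $l<k$ we bound this by the sum over all cells, and for $l\ge k$ we use \eqref{eq:top}. We obtain
\[
\E K_{L^k}(\Delta_l)^2\le C\alpha_l^2\cdot\begin{cases}L^{l+1-k}&l<k,\\(l+1-k)\log L&l\ge k.\end{cases}
\]
Since $L\ge16$, in both cases
\[
2^k\big(\E K_{L^k}(\Delta_l)^2\big)^{1/2}\le C\sqrt{\log L}\cdot2^{-|k-l|}\sqrt{1+|k-l|}\cdot2^l\alpha_l.
\]
The sequence $2^{-|j|}\sqrt{1+|j|}$ is summable. The triangle inequality and Young's convolution inequality give
\[
\sum_{k<r}4^k\,\E K_{L^k}(f^{(r)})^2\le C\log L\sum_{l<r}4^l\alpha_l^2\le C\log L\sum_i\|f_i\|_{L,r}^2.
\]

For the remainder, $K_n(f-f^{(r)})\le2\max_{I\in\mathcal P_r}\osc_If$ for every $n$. Each oscillation is a seminorm of $(\gamma_i)$ with second moment at most $\alpha_r^2$. By \eqref{eq:max}, the maximum has second moment at most $C\alpha_r^2\,r\log L$. Summing with weights $4^k$ gives the second term in the lemma. Finally, $\E f(1)^2=\sum_if_i(1)^2$.
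\end{proof}

\subsection{Reducing the Rank}

For a matrix $B$ with columns $B_e$, define the seminorm
\[
\nu(B)=\sup_{|a|\le1}\E_\gamma\Big\|\sum_ea_e\gamma_eB_e\Big\|_\infty.
\]
It measures the stochastic complexity of the hardest distribution on the columns. We must bound it for a random matrix, although the distribution is chosen after the matrix is drawn.

\begin{lemma}\label{lem:transport}
Let $A\in\R^{N\times p}$ have rows of Euclidean norm at most $1$, and let $G\in\R^{p\times M}$ have independent standard Gaussian entries. Then $\E\,\nu(AG)\le C\sqrt{\log(2NM)}$.
\end{lemma}

\begin{proof}
First fix $a_1\ge\dots\ge a_M\ge0$. For $z_1,\dots,z_M\in\R^p$ let $\Psi_a(z)=\E_\gamma\|A\sum_ja_j\gamma_jz_j\|_\infty$. Then
\begin{equation}\label{eq:lip}
|\Psi_a(z)-\Psi_a(z')|\le\Big(\sum_ja_j^2|z_j-z_j'|^2\Big)^{1/2}.
\end{equation}
Let $\Psi_a^*(G)$ be the maximum of $\Psi_a$ over all orderings of the columns of $G$, and let $Y=(Y_1,\dots,Y_M)$ be the columns in a maximizing order.

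By a union bound over ordered $k$-tuples of distinct columns, $(Y_1,\dots,Y_k)$ has density at most $M^k$ with respect to the standard Gaussian measure. Let $D_j$ be the expected relative entropy of the law of $Y_j$ given $Y_1,\dots,Y_{j-1}$, with respect to $\mathcal N(0,I)$. The chain rule gives $\sum_{j\le k}D_j\le k\log M$ for every $k$. Since $a$ is nonincreasing, summation by parts gives $\sum_ja_j^2D_j\le|a|^2\log M$.

The inequality of \citet{talagrand1996} states that a law with relative entropy $D$ can be coupled with $\mathcal N(0,I)$ at expected squared distance at most $2D$. Apply it successively to the conditional laws of $Y_1,Y_2,\dots$. This couples $Y$ with i.i.d.\ standard Gaussians $Y_1',\dots,Y_M'$ so that $\E|Y_j-Y_j'|^2\le2D_j$. Conditioning on $\gamma$ shows that $\E\Psi_a(Y')\le|a|\sqrt{2\log(2N)}$. By \eqref{eq:lip},
\begin{equation}\label{eq:fixed}
\E\Psi_a^*(G)\le|a|\Big(\sqrt{2\log(2N)}+\sqrt{2\log M}\Big).
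\end{equation}

It remains to maximize over nonincreasing $a\ge0$ with $|a|\le1$. Let $q=\lfloor\log_2M\rfloor+1$, and note that $\sum_{k<q}2^ka_{2^k}^2\le2$. Round each $2^ka_{2^k}^2$ up to a multiple $w_k$ of $1/q$. Then $\sum_kw_k\le3$, so there are at most $\binom{4q}{q}\le16^q$ possible vectors $w$. For $2^k\le j<2^{k+1}$ put $a'_j=\min_{l\le k}(2^{-l}w_l)^{1/2}$. The vector $a'$ is nonincreasing, dominates $a$, and has $|a'|\le\sqrt3$. Since $\Psi_a$ is convex and even in each $a_j$, we have $\Psi_a^*\le\Psi_{a'}^*$.

Thus $\nu(AG)$ is at most the maximum of $16^q$ functions $\Psi_{a'}^*(G)$. Each is $\sqrt3$-Lipschitz by \eqref{eq:lip}, so \eqref{eq:max} and \eqref{eq:fixed} finish the proof.
\end{proof}

We now attach a vector $g_e\in\R^p$ to each edge. The expert at leaf $i$ is the sum $u_i=\sum_eH_{ie}g_e$ along its path. Let $\Gamma$ be the matrix with columns $g_e$, and let $W=H\Gamma\tr$ be the matrix with rows $u_i$.

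\begin{lemma}\label{lem:embed}
Suppose $\varepsilon=h/\sqrt p\le1$. The vectors $g_e$ can be chosen so that:
\begin{enumerate}
\item[(a)] $|g_e|\le C$ for all $e$;
\item[(b)] $K_p(Wz)\le C\varepsilon|z|$ for all $z\in\R^p$;
\item[(c)] $\nu(W\Gamma-H)\le C\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma$ have independent $\mathcal N(0,1/p)$ entries. By Markov's inequality it suffices to bound the expectation of the best constant in each item. Since $|E|<2^{h+1}$ and $h\le p$, \eqref{eq:max} gives $\E\max_e|g_e|\le C$ and $\E\max_i|u_i|\le C\sqrt h$. The first bound proves (a).

For (b), fix $p$ non-overlapping pairs, and let $B$ be the matrix whose $j$th row is row $b_j$ of $H$ minus row $a_j$. Its entries lie in $\{0,\pm1\}$. Each row has at most $2h$ nonzero entries. Each column has at most two, since $H_e$ is the indicator of an interval. Hence $\|B\|_{\rm op}\le2\sqrt h$.

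The row space of $B$ has dimension at most $p$, and the restriction of $\Gamma$ to it has expected spectral norm at most $2$. So $\E\|B\Gamma\tr\|_{\rm op}\le4\sqrt h$. This norm is a $2\sqrt{h/p}$-Lipschitz function of the standard Gaussian matrix $\sqrt p\,\Gamma$. There are at most $N^{2p}$ lists of pairs, so \eqref{eq:max} gives $\E\max_B\|B\Gamma\tr\|_{\rm op}\le Ch$. Since $K_p(Wz)=\max_B|B\Gamma\tr z|/\sqrt p$, this proves (b).

For (c), let $\tilde\Gamma$ be an independent copy of $\Gamma$, and put $\Gamma_\pm=(\Gamma\pm\tilde\Gamma)/\sqrt2$. These are again independent copies of $\Gamma$, and
\[
\Gamma\tr\Gamma-\tilde\Gamma\tr\tilde\Gamma=\Gamma_+\tr\Gamma_-+\Gamma_-\tr\Gamma_+.
\]
Since $\E\tilde\Gamma\tr\tilde\Gamma=I$, Jensen's inequality gives $\E\,\nu(H(\Gamma\tr\Gamma-I))\le2\,\E\,\nu(H\Gamma_+\tr\Gamma_-)$. Conditioning on $\Gamma_+$ and applying Lemma~\ref{lem:transport}, we bound this by $C\sqrt{h/p}\ \E\max_i|u_i|\le C\varepsilon$.
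\end{proof}

Item (b) holds for all $z$, not only for the edge vectors. It lets the Euclidean norm absorb the error term in Lemma~\ref{lem:chain}, which is how we obtain a norm of bounded type.

\begin{lemma}\label{lem:block}
There is a universal $c_0\in(0,1)$ with the following property. Let $L\ge16$ be a power of $16$, let $r\ge1$ satisfy $L^r\ge p$, and suppose that $h=\lfloor c_04^{-r}\sqrt p\rfloor\ge1$. Take the vectors of Lemma~\ref{lem:embed} and define $\|z\|_\circ^2=|z|^2+\|Wz\|_{L,r}^2$. Then:
\begin{enumerate}
\item[(i)] $\E\|\sum_i\gamma_iz_i\|_\circ^2\le C\log L\sum_i\|z_i\|_\circ^2$ for all $z_i\in\R^p$;
\item[(ii)] $\E\|\sum_ea_e\gamma_eg_e\|_\circ^2\le C|a|^2$ for all $a\in\R^E$;
\item[(iii)] $|u_i\cdot z|\le\sqrt2\,\|z\|_\circ$ and $|u_i\cdot g_e-H_{ie}|\le\frac14$ for all $i$, $z$ and $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\varepsilon\le c_04^{-r}$. For (i), apply Lemma~\ref{lem:chain} to $f_i=Wz_i$. Since $L^r\ge p$, item (b) bounds the error term by $Cr4^r\varepsilon^2\sum_i|z_i|^2\le C\sum_i|z_i|^2$.

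For (ii), let $|a|=1$. Item (a) handles the Euclidean part. Write $W\sum_ea_e\gamma_eg_e=f+f'$, where $f=\sum_ea_e\gamma_eH_e$. By (c), \eqref{eq:compare} and the comparison of Gaussian moments, $\E\|f'\|_{L,r}^2\le C4^r\varepsilon^2\le C$. As $L$ is a power of $16$, we have $\|f\|_{L,r}\le\|f\|_{16,s}$ for all large $s$. We apply Lemma~\ref{lem:chain} with parameters $(16,s)$. Here $\|H_e\|_{16,s}^2\le1+2\sum_k4^{-k}\le4$. The error term vanishes as $s\to\infty$, because $K_n(f)^2\le4N\|f\|_\infty^2/n$. So $\E\|f\|_{L,r}^2\le C$.

The first part of (iii) follows from \eqref{eq:compare}. For the second, take $a$ to be a basis vector in the definition of $\nu$. By (c), all entries of $W\Gamma-H$ are at most $Cc_0$ in absolute value, and we choose $c_0$ small.
\end{proof}

\subsection{The Hard Geometries}

Given $1\le\tau\le\sqrt d$, let $m=\lfloor\tau^2\rfloor$ and $p=\lfloor d/m\rfloor$. The parameters $L$ and $r$ will be chosen below, and $h$ is as in Lemma~\ref{lem:block}. We will obtain a tree of constant margin and depth
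\begin{equation}\label{eq:depth}
k=m\max\{h,1\}\ge c\,4^{-r}\tau\sqrt d.
\end{equation}
If $h=0$ we use $\ell_1^m$. Its type is at most $\sqrt m$, and its standard basis is a tree of depth $m$ and margin $1$ for the experts $\{\pm1\}^m$.

If $h\ge1$ we work in $(\R^p)^m$, with the norm $\|z\|_\bullet^2=\sum_{j=1}^m\|z^j\|_\circ^2$. The experts are all tuples $u=(u_{i_1},\dots,u_{i_m})$. Let $P$ be the convex hull of the vectors that equal some $\pm g_e$ in one block and vanish in the others. Item (i) of Lemma~\ref{lem:block} holds for $\|\cdot\|_\bullet$ by summing over blocks. Item (iii) gives
\begin{equation}\label{eq:dual}
|u\cdot z|\le\sqrt{2m}\,\|z\|_\bullet\ \text{ for all }z,\qquad|u\cdot y|\le\tfrac54\ \text{ for }y\in P.
\end{equation}
Item (ii) gives
\begin{equation}\label{eq:P}
\E\Big\|\sum_ta_t\gamma_ty_t\Big\|_\bullet^2\le C\sum_ta_t^2\qquad\text{for all }y_t\in P.
\end{equation}
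Indeed, by convexity we may assume that each $y_t$ is one of the generators of $P$, and then merge the terms that share a block and an edge.

To build the tree, start at the root in the first block. At a node with child edges $e^+$ and $e^-$, let $v_t\in P$ equal $\frac12(g_{e^+}-g_{e^-})$ in the current block, and descend along $e^{\sigma_t}$. On reaching a leaf, move to the root of the next block. The $m$ leaves reached define an expert $u$. By (iii), it satisfies $\sigma_t\,u\cdot v_t\ge\frac12(\frac34-\frac14)=\frac14$ in all $mh$ steps.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $r=1$, and let $L\ge\max\{p,16\}$ be a power of $16$. Let $U$ be the set of experts above and $V=c_1P$, where $P$ means the unit ball of $\ell_1^m$ if $h=0$. By \eqref{eq:dual} and \eqref{eq:P}, or by the type of $\ell_1^m$, we have $\Rad_T\le Cc_1\sqrt{mT}$. For a small universal $c_1$, all losses lie in $[-1,1]$ and Lemma~\ref{lem:rad} gives $\Sto_T\le\tau\sqrt T$. The scaled tree has margin $c_1/4$ and depth at least $c\tau\sqrt d$. Lemma~\ref{lem:tree} gives the theorem.
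\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:norm}]
Take $L=16^m$, and let $r$ be the least positive integer with $L^r\ge p$. Then $4^r\le4p^{1/(2m)}\le4d^{1/\tau^2}$, so \eqref{eq:depth} gives $k\ge c\tau d^{1/2-1/\tau^2}$.

If $h=0$, let $X=\ell_1^m$. Otherwise let $X$ have the unit ball
\[
P+\{z:\|z\|_\bullet\le m^{-1/2}\}.
\]
Any vectors $z_t$ can be written as $z_t=a_t(y_t+w_t)$ with $a_t=\|z_t\|_X$, $y_t\in P$ and $\|w_t\|_\bullet\le m^{-1/2}$. Since $\|\cdot\|_X\le\sqrt m\,\|\cdot\|_\bullet$, item (i) and \eqref{eq:P} give
\[
\E\Big\|\sum_t\gamma_tz_t\Big\|_X^2\le Cm\Big(1+\frac{\log L}m\Big)\sum_ta_t^2\le Cm\sum_t\|z_t\|_X^2.
\]
By \eqref{eq:dual}, every expert has dual norm at most $\frac54+\sqrt2\le3$. Thus in both cases $X$ has a tree of depth $k$ and margin $1/12$. Taking the $\ell_2$-sum with a Euclidean space makes the dimension exactly $d$ and preserves the tree. The resulting space has type at most $C_1\tau$, for a universal $C_1\ge1$.

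For $\tau\ge C_1$ we run this construction with $\tau/C_1$ in place of $\tau$. We get a space of type at most $\tau$, with a tree of margin $1/12$ and depth at least $c\tau d^{1/2-C/\tau^2}$. For $\tau<C_1$ and suitable constants this depth is at most one, so Euclidean space suffices. The tree gives the bound on $\mtype(X)$, and Lemmas~\ref{lem:rad} and~\ref{lem:tree} give the regret bounds.
\end{proof}

\section{Discussion and Open Problems}

In a known geometry of rank $d$, the stochastic rate determines the adversarial rate up to a factor of about $d^{1/4}$, and no better. This also limits what regularization can achieve. A $1$-strongly convex regularizer with range $R$ gives regret $O(\sqrt{RT})$. In the spaces of Theorem~\ref{thm:norm} every such regularizer therefore has range at least $c\,d^{1/2-C/\tau^2}$, although ERM learns linear losses there at a dimension-free rate.

Our norms are defined by exponentially many random vectors. The premise that the stochastic case is hardest might still hold for geometries with a short description.

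\begin{question}
Is there a family of norms, computable in time polynomial in $d$, for which $\mtype/\type\ge d^{\Omega(1)}$?
\end{question}

The logarithm in Corollary~\ref{cor:horizon} comes from an entropy integral, and we have no example that requires it.

\begin{question}
Does $\Adv_T\le C\sqrt{\Sto_T\cdot\sqrt{dT}}$ hold for every geometry of rank $d$ and every $T$?
\end{question}

\appendix
\section{Technical Proofs}

\subsection{Proofs of Lemmas~\ref{lem:rad} and~\ref{lem:tree}}\label{ap:standard}

Both proofs use Khintchine's inequality $\E|\sigma_1+\dots+\sigma_b|\ge\sqrt{b/2}$.

\begin{proof}[Proof of Lemma~\ref{lem:rad}]
By Jensen's inequality $\Rad_t$ is nondecreasing in $t$. Repeating each vector $b$ times and applying Jensen's inequality again gives $\Rad_{bt}\ge\sqrt{b/2}\,\Rad_t$. Taking $b=\lfloor T/t\rfloor\ge T/(2t)$ proves the first claim.

By symmetrization, the expected excess loss of Follow the Leader in round $t+1$ is at most $2\Rad_t/t$. In the first round it is at most $2\Rad_1$. By the first claim, the total is at most $4\Rad_T\,T^{-1/2}(1+\sum_{t<T}t^{-1/2})\le8\Rad_T$.

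For the lower bound, let $n=8T$ and let $v_1,\dots,v_n$ attain $\Rad_n\ge2\Rad_T$. Draw $\sigma_1,\dots,\sigma_n$ once. In each round, draw a uniform index $i$, reveal it, and play $-\sigma_iv_i$. The best expert has expected loss $-\Rad_n/n$ per round. The learner has seen at most $T$ of the signs, and her choice is independent of the others, so her expected loss is at least $-\Rad_T/n$. Her regret is therefore at least $T\,\Rad_T/n=\Rad_T/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
By truncating the tree we may assume $k\le T$. At each node, play its vector $b=\lfloor T/k\rfloor$ times with fresh random signs, and descend in the direction opposite to their majority, breaking ties arbitrarily. Play $0$ in any remaining rounds. The learner's expected loss is zero. The expert for the resulting path has expected loss at most $-\alpha k\sqrt{b/2}\le-\frac\alpha2\sqrt{kT}$.
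\end{proof}

\subsection{Proof of Lemma~\ref{lem:elton}}\label{ap:elton}

We use the following theorem of \citet{elton1983}. For every $\delta>0$ there is $c_\delta>0$ such that, if $y_1,\dots,y_n$ lie in the unit ball of a real normed space and $\E\|\sum_j\sigma_jy_j\|\ge\delta n$, then some set $J$ with $|J|\ge c_\delta n$ satisfies $\|\sum_{j\in J}a_jy_j\|\ge c_\delta\sum_{j\in J}|a_j|$ for all real $a_j$.

Splitting $nn'$ vectors into $n$ groups and multiplying each group by a fresh sign shows that $b_{nn'}\le b_nb_{n'}$. Since $b_1=1$, it is enough to show that $b_n>1/2$ implies $n\le e^{C\tau^2}$.

Suppose that $\sum_j\|y_j\|_*^2=n$ and $\E\|\sum_j\sigma_jy_j\|_*^2>n^2/4$. The norm of the sum never exceeds $n$, so its mean exceeds $n/4$. The vectors of norm greater than $8$ have total norm at most $n/8$. Replace them by zero, divide the others by $8$, and apply Elton's theorem with $\delta=1/64$.

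Let $k=\lfloor\log_2|J|\rfloor$, and index $2^k$ of the resulting vectors as $y_s$, $s\in\{\pm1\}^k$. By the Hahn--Banach theorem there are $v_1,\dots,v_k$ in the unit ball of $X$ with $y_s\cdot v_i=c_\delta s_i$. Then $\|\sum_is_iv_i\|\ge c_\delta k$ for every $s$, so $c_\delta\sqrt k\le\tau$. As $\tau\ge1$, this gives $n\le e^{C\tau^2}$. \qed

\subsection{Proof of Corollary~\ref{cor:horizon}}\label{ap:horizon}

By sequential symmetrization \citep{rakhlin2010}, $\Adv_T\le2\sup\E F(\sum_t\sigma_tv_t)$, where the supremum is over predictable sequences of length $T$ in $V$. Fix such a sequence. Let $U'\subseteq U$ contain one maximizing expert for each choice of signs, so that $|U'|\le2^T$. The adversary who plays $-\sigma_tv_t$ shows that $\E F(\sum_t\sigma_tv_t)\le\Adv_T(U',V)$. Put $\rho=\Rad_T(U,V)/\sqrt T$, which we may assume is positive. By Theorem~\ref{thm:upper} and Lemma~\ref{lem:rad}, it suffices to prove that
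\[
\Rad_n(U',V)\le C\rho\sqrt n\,\log^{3/2}(2d)\qquad\text{for all } n.
\]

Fix $u_0\in U'$, and let $\mathcal F$ consist of the functions $v\mapsto(u-u_0)\cdot v/(4\rho)$ on $V$, for $u\in U'$. They are bounded by $1$, since $|(u-u_0)\cdot v|\le2\Rad_1\le4\rho$. Let $\mathrm{fat}(\alpha)$ be the largest number of points that $\mathcal F$ shatters with gap $\alpha$. If $k$ points are shattered, then $k\le d$ by linearity, and $k\le T$ because $|U'|\le2^T$. Lemma~\ref{lem:rad} then gives $2\rho\alpha k\le\Rad_k(U,V)\le2\rho\sqrt k$. Hence $\mathrm{fat}(\alpha)\le\min\{d,\alpha^{-2}\}$.

By \citet[Theorem 1]{mendelson2003}, a class bounded by $1$ has covering number at most $(2/\alpha)^{C\,\mathrm{fat}(c\alpha)}$ at scale $\alpha\in(0,1)$ in $L_2$ of any probability measure. Dudley's entropy bound now gives
\[
\Rad_n(U',V)\le C\rho\sqrt n\int_0^1\sqrt{\min\{d,\alpha^{-2}\}\log(2/\alpha)}\,d\alpha\le C\rho\sqrt n\,\log^{3/2}(2d),
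\]
as required. \qed

\end{document}
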